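# Prediction and Stochastic Choice without Chaining

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof that random preferences drawn from a class of VC dimension $d$ generate a predictable stochastic choice model. For $n$ observations on menus of $m$ alternatives, the Rademacher complexity of the quadratic score is at most $30\sqrt{d\log(3m)/n}$. The proof uses no contraction principle, covering numbers or chaining.

**Keywords:** Stochastic Choice; VC dimension; Rademacher complexity

## 1 Introduction

An analyst observes choices from menus of $m$ alternatives, made by agents whose preferences are drawn from an unknown distribution. How much data is needed to learn the choice probabilities? The main result of *Prediction and Stochastic Choice* ([PSC], Proposition 4.1) answers this for continuous preferences of finite VC dimension $d$. It states that the model is predictable in Euclidean distance, and that its quadratic scores have Rademacher complexity
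$$O\Big(\sqrt{n^{-1}\,m\log m\; d\log d}\Big). \tag{1.1}$$

The argument in [PSC] handles one alternative at a time. It bounds the VC dimension of the event that the alternative is chosen, quotes the $\sqrt{d/n}$ bound for VC classes, and passes to mixtures. It then applies the contraction principle to each squared probability and splits the sample by observed choice. The quoted bound is the deepest step, since it rests on a covering estimate and on chaining.

We replace this with two short arguments. First, the quadratic score is an average over *two* independent preferences of an expression that records only whether choices agree. This removes contraction, the splitting of the sample and the auxiliary VC dimensions. Second, the $\sqrt{d/n}$ bound follows by comparing a single sum of squares with its own $3/4$ power. This takes Parseval's identity and the Cauchy–Schwarz inequality, and it removes covering and chaining. Sauer's lemma is the only result from VC theory that we quote.

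The resulting bound improves (1.1) by a factor of order $\sqrt{m\log d}$. It also repairs the dependence on $m$. The constant in inequality (4.3) of [PSC] contains a sum over all alternatives, so the estimates displayed there give order $\sqrt{m^3d\log(dm)/n}$ rather than (1.1).

**Related Literature.** Counting pairwise comparisons by Sauer's lemma and passing to mixtures are ideas we retain from [PSC]. Writing a square as an expectation over two draws is familiar from kernel scores (Gneiting and Raftery [2007]) and from the analysis of majority votes (Lacasse et al. [2006], Masegosa et al. [2020]).

Up to its constant, the statement of Lemma 3.2 is the classical bound for VC classes (Dudley [1978], Talagrand [1994], Haussler [1995]). The proofs known to us use chaining, as do the recent extensions by Alon et al. [2026] and Zou [2026]. Baraud [2016] avoids covering numbers at the price of a logarithmic factor in $n$.

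We know of no earlier occurrence of our proof of that lemma, but its ingredients are old. Step 1 combines the support estimate behind the uncertainty principle of Donoho and Stark [1989] with random restrictions as in Linial et al. [1993]. Step 2 is a weak form of the hypercontractive inequality of Bonami [1970], which we prove directly. Bounding a linearised maximum in terms of itself goes back to the Kolmogorov–Seliverstov–Plessner method for Fourier series.

Section 2 sets out the model. Section 3 proves two general lemmas, and Section 4 proves the theorem. Measurability is treated in the appendix.

## 2 Model

Let $\mathcal X\subseteq\mathbb R^k$ be a set of alternatives and $A$ an index set of size $m\ge2$. Let $X\subseteq\mathcal X^A$ be a set of menus $x=(x_a)_{a\in A}$ with distinct entries. As in [PSC], we take $X$ to be compact, although the appendix shows how to drop this. A *stochastic choice function* is a Borel map $\sigma:X\to\Delta(A)$. A *model* is a nonempty family $\Sigma$ of such maps. Norms are Euclidean and logarithms are natural.

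### 2.1 Data Generating Process

The sample $z^n=(x^i,a^i)_{i=1}^n$ is i.i.d. Each menu $x^i$ has law $\pi_0\in\Delta(X)$, and the choice $a^i$ has conditional law $\sigma_0(x^i)$, where $\sigma_0\in\Sigma$. We write $P$ for expectation under the law of one observation and $P_n$ for the sample average.

### 2.2 Prediction

A prediction method assigns an estimate $\hat\sigma\in\Sigma$ to each sample. The model is *predictable* if some method has the following property. For all $\varepsilon,\delta\in(0,1)$ there is an $N(\varepsilon,\delta)$ such that, for all $n\ge N(\varepsilon,\delta)$ and all $\pi_0,\sigma_0$,
$$\int\|\hat\sigma-\sigma_0\|\,d\pi_0<\varepsilon\quad\text{with probability at least }1-\delta.$$

## 3 Consistent prediction methods

### 3.1 Empirical Risk Minimization

The quadratic score of $\sigma$ is
$$f_\sigma(x,a)=2\sigma_a(x)-\|\sigma(x)\|^2\in[-1,1].$$
Let $\mathcal F=\{f_\sigma:\sigma\in\Sigma\}$. With $\xi$ uniform on $\{-1,1\}^n$, its Rademacher complexity is
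$$R_{z^n}(\mathcal F)=\frac1n\,\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^n\xi_if(x^i,a^i).$$
An *almost-ERM* method selects $\hat\sigma$ with $P_nf_{\hat\sigma}\ge\sup_\sigma P_nf_\sigma-1/n$.

The passage from complexity to prediction is standard. It uses two textbook facts (Shalev-Shwartz and Ben-David [2014], Chapter 26).

* *Symmetrization:* $\mathbb E\sup_{f\in\mathcal F}(P_n-P)f\le2\,\mathbb E R_{z^n}(\mathcal F)$.
* *Bounded differences:* if a function of $n$ independent variables moves by at most $c$ when one variable changes, then with probability at least $1-\delta$ it exceeds its mean by at most $c\sqrt{n\log(1/\delta)/2}$.

**Lemma 3.1.** *Suppose $R_{z^n}(\mathcal F)\le R$ for every sample of size $n$. Then an almost-ERM method satisfies, with probability at least $1-\delta$,*
$$\int\|\hat\sigma-\sigma_0\|^2\,d\pi_0\le2R+\sqrt{\frac{8\log(1/\delta)}n}+\frac1n.$$

*Proof.* Put $G=\sup_\sigma(P_n-P)(f_\sigma-f_{\sigma_0})$. Expanding the square gives
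$$\int\|\hat\sigma-\sigma_0\|^2\,d\pi_0=P(f_{\sigma_0}-f_{\hat\sigma})\le G+1/n.$$
Since $(P_n-P)f_{\sigma_0}$ has mean zero, symmetrization gives $\mathbb EG\le2R$. Apply bounded differences to $G$ with $c=4/n$. ∎

### 3.2 Dimension and Sample Complexity

For $y\in\{-1,1\}^n$ and $S\subseteq[n]=\{1,\dots,n\}$, write $y|_S$ for the restriction of $y$ to $S$, and $y^S=\prod_{i\in S}y_i$. For nonempty $V\subseteq\{-1,1\}^n$, let $N_V(S)$ be the number of distinct restrictions to $S$ of members of $V$. Put
$$r(V)=\mathbb E\max_{v\in V}\langle\xi,v\rangle .$$

**Lemma 3.2.** *If $N_V(S)\le B\,(4/3)^{|S|}$ for every $S\subseteq[n]$, then $r(V)\le10\sqrt{n\log B}$.*

*Proof.* Given a map $Y:\{-1,1\}^n\to V$, evaluate it at $\xi$ and put
$$\eta_i=\xi_iY_i,\qquad b_S=\mathbb E\,\eta^S,\qquad F_Y(\rho)=\sum_{S\subseteq[n]}\rho^{|S|}b_S^2.$$
Let $F(\rho)$ be the maximum of $F_Y(\rho)$ over the finitely many maps $Y$. We prove two inequalities which together bound $F$ independently of $n$.

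*Step 1. For $0<q<1$,*
$$F(3q/2)\le B\,F\big(q/(1-q)\big). \tag{3.1}$$

Fix $Y$ and $S$. The function $g(y)=\mathbb E[\xi^S\mathbf 1\{Y|_S=y\}]$ on $\{-1,1\}^S$ is nonzero at no more than $N_V(S)$ points. For $T\subseteq S$ it satisfies $\sum_yg(y)y^T=\mathbb E[\eta^T\xi^{S\setminus T}]$. By Cauchy–Schwarz and then Parseval,
$$b_S^2=\Big(\sum_yg(y)y^S\Big)^2\le N_V(S)\sum_yg(y)^2=\frac{N_V(S)}{2^{|S|}}\sum_{T\subseteq S}\big(\mathbb E[\eta^T\xi^{S\setminus T}]\big)^2.$$
Multiply by $(3q/2)^{|S|}$, use the hypothesis and sum over $S$:
$$F_Y(3q/2)\le B\sum_{T\cap U=\emptyset}q^{|T|+|U|}\big(\mathbb E[\eta^T\xi^U]\big)^2. \tag{3.2}$$

Let $J\subseteq[n]$ contain each index independently with probability $q$, and put $\tau=q/(1-q)$. For disjoint $T,U$, the event $\{T\subseteq J^c,\ U\subseteq J\}$ has probability $(1-q)^{|T|}q^{|U|}$. So the sum in (3.2) equals
$$\mathbb E_J\sum_{T\subseteq J^c}\tau^{|T|}\sum_{U\subseteq J}\big(\mathbb E[\eta^T\xi^U]\big)^2=\mathbb E_J\,\mathbb E_\omega\sum_{T\subseteq J^c}\tau^{|T|}\big(\mathbb E[\eta^T\mid \xi|_J=\omega]\big)^2,$$
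where $\omega$ is uniform on $\{-1,1\}^J$ and we used Parseval again. For fixed $J$ and $\omega$, the last sum consists of some of the terms of $F_{Y'}(\tau)$, for the map $Y'(\xi)=Y(\omega,\xi|_{J^c})$. It is therefore at most $F(\tau)$, which proves (3.1).

*Step 2. For $0<\rho\le1$,*
$$F(\rho)\le F(2\rho)^{3/4}. \tag{3.3}$$

Fix $Y$. Define a symmetric matrix indexed by subsets of $[n]$ by setting $M_{TU}=\rho^{|T\cup U|/2}|b_{T\cup U}|$ for disjoint $T,U$, and $M_{TU}=0$ otherwise. A set $S$ splits into an ordered disjoint pair in $2^{|S|}$ ways, so $\operatorname{tr}M^2=F_Y(2\rho)$.

The random variable $\sum_S\rho^{|S|}b_S\eta^S$ has mean $F_Y(\rho)$. Comparing its squared mean with its second moment,
$$F_Y(\rho)^2\le\sum_{S,S'}\rho^{|S|+|S'|}\,b_S\,b_{S'}\,b_{S\triangle S'}\le\operatorname{tr}M^3\le(\operatorname{tr}M^2)^{3/2}.$$
For the middle inequality, index $(S,S')$ by the disjoint sets $T=S\setminus S'$, $U=S\cap S'$ and $W=S'\setminus S$. Since $|S|+|S'|\ge|T|+|U|+|W|$, the corresponding term is at most $M_{TU}M_{UW}M_{WT}$. The last inequality is $\sum\lambda_j^3\le(\sum\lambda_j^2)^{3/2}$ for the real eigenvalues of $M$. This proves (3.3).

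*Step 3.* Apply (3.1) with $q=1/15$ and $q=1/21$, and then (3.3):
$$F(1/10)\le B\,F(1/14)\le B^2F(1/20)\le B^2F(1/10)^{3/4}.$$
Hence $F(1/10)\le B^8$.

Now let $Y(\xi)$ maximise $\langle\xi,v\rangle$ over $v\in V$, so that $r(V)=\mathbb E\sum_i\eta_i$. For $\lambda>0$ we have $e^{\lambda\eta_i}=\cosh\lambda\,(1+\eta_i\tanh\lambda)$. By Jensen and Cauchy–Schwarz,
$$\begin{aligned}e^{\lambda r(V)}&\le(\cosh\lambda)^n\sum_S(\tanh\lambda)^{|S|}b_S\\&\le e^{n\lambda^2/2}\,(1+10\lambda^2)^{n/2}\,F(1/10)^{1/2}\le B^4e^{11n\lambda^2/2}.\end{aligned}$$
Taking logarithms and optimising over $\lambda$ gives $r(V)\le\sqrt{88\,n\log B}$. ∎

## 4 Stochastic Choice Models

### 4.1 Stochastic Preferences

Let $\mathcal P$ be a class of continuous, complete and transitive preferences on $\mathcal X$, with the topology of closed convergence. Its VC dimension $d$ is that of a family of subsets of $\mathcal X\times\mathcal X$. By the lemma of Sauer [1972], $\mathcal P$ induces at most $\sum_{j\le d}\binom\ell j$ labellings of any $\ell$ pairs.

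Call a Borel probability measure $\mu$ on $\mathcal P$ *regular* if, for each menu $x\in X$, $\mu$-almost every preference has a unique best alternative in $x$. The model $\Sigma_{\mathcal P}$ consists of the functions
$$\sigma_a(x;\mu)=\mu\{\succsim\ :\ x_a\succ x_b\text{ for all }b\ne a\},\qquad\mu\text{ regular}.$$
Let $\mathcal F_{\mathcal P}$ be its class of quadratic scores.

**Proposition 4.1.** *Let $\mathcal P$ have VC dimension $d<\infty$. For every sample,*
$$R_{z^n}(\mathcal F_{\mathcal P})\le30\sqrt{\frac{d\log(3m)}n}. \tag{4.1}$$
*Moreover, $\Sigma_{\mathcal P}$ is predictable. For all $\pi_0$ and $\sigma_0$, almost-ERM satisfies, with probability at least $1-\delta$,*
$$\int\|\hat\sigma-\sigma_0\|^2\,d\pi_0\le60\sqrt{\frac{d\log(3m)}n}+\sqrt{\frac{8\log(1/\delta)}n}+\frac1n. \tag{4.2}$$

*Proof.* Fix the sample. Let $c_i(\succsim)\in A$ index the best alternative in $x^i$, with ties broken by a fixed order on $A$. Define sign vectors $u(\succsim)$ and $v(\succsim,\succsim')$ by
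$$u_i=1\iff c_i(\succsim)=a^i,\qquad v_i=1\iff c_i(\succsim)=c_i(\succsim').$$
Let $V_1$ and $V_2$ be the sets of all such vectors $u$ and $v$, respectively.

Let $\sigma=\sigma(\cdot\,;\mu)$, and draw $\succsim,\succsim'$ independently from $\mu$. By regularity, $u_i=1$ with probability $\sigma_{a^i}(x^i)$, and $v_i=1$ with probability $\|\sigma(x^i)\|^2$. Therefore
$$f_\sigma(x^i,a^i)=\tfrac12+\mathbb E_{\mu\otimes\mu}\big[u_i-\tfrac12v_i\big].$$
An average is at most a maximum, and $\xi$ is symmetric, so
$$nR_{z^n}(\mathcal F_{\mathcal P})\le r(V_1)+\tfrac12r(V_2).$$

For $S\subseteq[n]$, the choices $(c_i(\succsim))_{i\in S}$ are determined by at most $m^2|S|$ pairwise comparisons. Put $t=(3m)^{-2}$. By Sauer's lemma, the number of possible lists of choices is at most
$$\sum_{j\le d}\binom{m^2|S|}j\le t^{-d}(1+t)^{m^2|S|}\le(3m)^{2d}e^{|S|/9}.$$
Both $N_{V_1}(S)$ and $N_{V_2}(S)$ are at most the square of this number. Since $e^{2/9}<4/3$, Lemma 3.2 applies to both sets with $B=(3m)^{4d}$. This gives (4.1).

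Lemma 3.1 now gives (4.2). Its right side tends to zero and does not involve $\pi_0$ or $\sigma_0$. Predictability follows because $\int\|\hat\sigma-\sigma_0\|\,d\pi_0$ is at most the square root of the left side. ∎

Since $\log(3m)\le3\log m$, inequality (4.1) implies (1.1). For $d\le1$, the factor $\log d$ in (1.1) is read as $1$.

**Corollary 4.1 (Recovering heterogeneity).** *Let $\mu_0$ be the true regular distribution, and let $\hat\mu$ be a regular distribution generating the almost-ERM estimate. Then the distance used in [PSC],*
$$\int\|\sigma(x;\hat\mu)-\sigma(x;\mu_0)\|\,d\pi_0(x),$$
*tends to zero in probability, uniformly in $\pi_0$ and $\mu_0$.*

*Proof.* Its square is at most the left side of (4.2). ∎

## 5 Conclusion

With two independent draws, the quadratic score reduces to two classes of sign vectors, whatever the number of alternatives. One application of Sauer's lemma counts both classes, and Lemma 3.2 turns the count into a rate. As a result, $O\big((d\log m+\log(2/\delta))/\varepsilon^2\big)$ observations suffice for integrated squared error $\varepsilon$ with probability at least $1-\delta$.

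## References

[PSC] *Prediction and Stochastic Choice.* Manuscript.

N. Alon, S. Hanneke, S. Moran, and T. Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336, 2026.

Y. Baraud. Bounding the expectation of the supremum of an empirical process over a (weak) VC-major class. *Electronic Journal of Statistics*, 10:1709–1728, 2016.

A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier*, 20(2):335–402, 1970.

D. L. Donoho and P. B. Stark. Uncertainty principles and signal recovery. *SIAM Journal on Applied Mathematics*, 49(3):906–931, 1989.

R. M. Dudley. Central limit theorems for empirical measures. *Annals of Probability*, 6(6):899–929, 1978.

T. Gneiting and A. E. Raftery. Strictly proper scoring rules, prediction, and estimation. *Journal of the American Statistical Association*, 102(477):359–378, 2007.

D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69(2):217–232, 1995.

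A. Lacasse, F. Laviolette, M. Marchand, P. Germain, and N. Usunier. PAC-Bayes bounds for the risk of the majority vote and the variance of the Gibbs classifier. In *Advances in Neural Information Processing Systems*, 2006.

N. Linial, Y. Mansour, and N. Nisan. Constant depth circuits, Fourier transform, and learnability. *Journal of the ACM*, 40(3):607–620, 1993.

A. R. Masegosa, S. S. Lorenzen, C. Igel, and Y. Seldin. Second order PAC-Bayesian bounds for the weighted majority vote. arXiv:2007.13532, 2020.

N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13(1):145–147, 1972.

S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning: From Theory to Algorithms.* Cambridge University Press, 2014.

M. Talagrand. Sharper bounds for Gaussian and empirical processes. *Annals of Probability*, 22(1):28–76, 1994.

L.-Y. Zou. The optimal sample complexity of agnostic PAC learning for partial concept classes. arXiv:2611.27946, 2026.

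## 6 Appendix

### 6.1 Technical

Lemma 3.1 presumes that the supremum $G$ and the estimator are measurable. We check this for $\Sigma_{\mathcal P}$.

The set $\{\succsim\,:y\succ y'\}$ consists of the preferences that miss the point $(y',y)$, so it is open in the topology of closed convergence. Thus the maps $c_i$ are measurable and $\sigma(x;\mu)$ is well defined.

For a continuous preference, a unique best alternative stays uniquely best in all nearby menus. Regularity and dominated convergence therefore make $\sigma(\cdot\,;\mu)$ continuous. As $X$ is compact, $\Sigma_{\mathcal P}$ has a countable subset $\Sigma'$ that is dense in the uniform norm. All suprema may be taken over $\Sigma'$, so they are measurable. Selecting the first member of $\Sigma'$ that meets the almost-ERM condition gives a measurable method.

If $X$ is not compact, define $\Sigma'$ as follows. For each finite list of conditions $\sigma(X\cap O_j)\subseteq O'_j$, where $O_j$ and $O'_j$ are rational balls, include one member of $\Sigma_{\mathcal P}$ that satisfies them, if there is one. By continuity, this countable family approximates every member of the model on every finite set of menus. The same selection rule is therefore still almost-ERM. Taking the supremum in $G$ over $\Sigma'$ proves (4.2) for this rule.
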